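# Identifying Direct Causal Effects in Diffusions under Arbitrary Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Unmeasured processes can make two time series appear to act on each other when they do not, and can conceal an effect that exists. In this paper, we determine what observed paths reveal about direct effects in a smooth stochastic differential equation (SDE) with an unknown, arbitrary number of hidden coordinates. We prove that the observed law determines the joint law of the path and the curl of the noise-normalized drift, even when that curl depends on the hidden state. Conversely, in models with bounded drift, any smooth, compactly supported change with zero curl can be concealed by finitely many further hidden processes. As a consequence, when no two observed variables act directly on each other in both directions, the direct adjacencies are identified without faithfulness, instruments or sparsity. We give conditions that also orient the edges. Finally, for additive noise, we estimate all mean squared curls at a nearly parametric rate. The rate is logarithmic in the number of observed variables and independent of the number of hidden ones.

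## 1 Introduction

Studies of gene regulation, neural circuits and financial contagion often ask whether one quantity acts directly on another. In all three, much of the system goes unmeasured. For static data this is a basic obstacle: a single hidden common cause of treatment and outcome makes the effect unidentifiable (Pearl, 2009).

For systems observed in continuous time, however, the extent of this obstacle has remained open. Existing identification results restrict the number of hidden processes, assume linear dynamics, or require an instrument. Nonparametric discovery methods avoid these restrictions, but they assume faithfulness, and their output does not separate direct effects from effects transmitted by hidden processes. We ask: *which part of the direct effects is identified when the hidden system is unrestricted?*

Our starting point is an idea of Manten et al. (2025). They split a path at a time point and compare the past increments of one coordinate with the future increments of another. We make this comparison in both directions, subtract, and shrink the two intervals. The contribution of confounding then cancels exactly.

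**Data generating process.** The state is $Z=(X,U)$, with $X\in\mathbb R^d$ observed on $[0,T]$ and $U\in\mathbb R^m$ hidden. It solves

$$
\begin{cases}
dX^j_t=\mu^j(Z_t)\,dt+\sigma_j(Z_t)\,dW^j_t, & j\in[d],\\
dU_t=\nu(Z_t)\,dt+\tau(Z_t)\,dB_t .
\end{cases}\tag{1}
$$

We call (1), together with the law of $Z_0$, a *model* if the following hold.

- All coefficients are smooth, and their derivatives of each order at least one are bounded. The functions $\sigma_j,\tau$ are bounded, and $a_j:=\sigma_j^2$ is bounded away from zero.
- The Brownian motions $W^1,\dots,W^d,B$ and the vector $Z_0$ are independent, and $\mathbb E e^{c|Z_0|}<\infty$ for some $c>0$.

The dimension $m$ is unknown. Hidden coordinates may confound, mediate, modify effects and receive feedback. The matrix $\tau$ may be singular, so $U$ can include time and static characteristics of a subject. The components of $Z_0$ may be dependent. A model has *full support* if the law of $Z_0$ does. Two models are *equivalent* if they give $X_{[0,T]}$ the same law.

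**Induced causal graph.** Write $\partial_i=\partial/\partial x_i$. The *direct effect* of $X^i$ on $X^j$ at time $t$ is $\partial_i\mu^j(Z_t)$. It is the response of the drift of $X^j$ to a small displacement of $X^i$, with all other coordinates held fixed. For distinct $i,j\in[d]$, we draw $i\to j$ if $\mu^j$ or $a_j$ depends on $x_i$. A pair is *reciprocal* if both $i\to j$ and $j\to i$. Our central objects are the *normalized drift* and its *curl*,

$$
\alpha^j=\mu^j/a_j,\qquad \Omega_{ij}=\partial_i\alpha^j-\partial_j\alpha^i. \tag{2}
$$

**Limitations and requirements.** The essential assumption is that each observed coordinate has its own driving noise. A hidden coordinate allowed to share $W^i$ could copy $X^i$ and take over its outgoing edges. We also require Markov dynamics for the full state and exact observations at fine time resolution. Our results concern instantaneous direct effects, and do not identify the total effects of sustained interventions.

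**Contributions.** (a) We prove that the observed law determines the joint law of $X$ and the process $\Omega(Z)$. (b) We deduce that direct adjacencies are identified without faithfulness, and give conditions that identify directions and effects. (c) We prove a converse: gradient changes of $\alpha$ can be concealed by $d$ further hidden coordinates. This gives an exact criterion for compactly supported changes of bounded drifts, and the exact identified set for linear models. (d) We give an estimator whose error bound does not depend on $m$.

## 2 Background and Related Work

**Causal discovery with hidden processes.** Local independence identifies a Markov equivalence class of directed mixed graphs (Mogensen & Hansen, 2020). Manten et al. (2025) recover the maximal ancestral graph of an acyclic SDE, assuming faithfulness and independent initial conditions. Boeken & Mooij (2026) establish Markov properties, a do-calculus and constraint-based discovery for cyclic SDEs. The latter two works allow path-dependent coefficients, which we do not. In all three, an edge of the output may represent a path through hidden nodes.

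**Identification of effects.** Jalali & Sanghavi (2012) recover the observed drift block of a sparse linear SDE with few hidden factors, under incoherence conditions. Geiger et al. (2015) identify generic vector autoregressions with non-Gaussian noise and no more hidden than observed components. Mogensen (2023) uses instrumental processes. For linear SDEs, recent work uses the stationary covariance to identify signs of effects (van Seeventer & Salehkaleybar, 2026), or target coefficients under graphical conditions on the confounding (Garcez Vicente & Salehkaleybar, 2026). These two works need no time-resolved data. To our knowledge, no earlier result characterizes identification from paths with nonlinear dynamics and an unrestricted hidden system.

**Signed areas and curls.** Signed areas have been used as indicators of lead and lag (Giusti & Lee, 2020; Glad & Woolf, 2021). Zhang et al. (2017) propose rapidly varying noise as a probe of individual links in a partly observed network. For a *fully observed* diffusion, it is classical that the bridges determine the curl of the drift (Clark, 1991; Krener, 1997). Its representation as a commutator of velocities is familiar from electromagnetism (Dyson, 1990). Our addition is that the entire law of the curl remains identified after hidden coordinates are marginalized out.

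**Other tools.** We express observable moments as operator products, as in observable operator models (Jaeger, 2000). The converse uses the intertwining method of Rogers & Pitman (1981), in the form developed for diffusions by Pal & Shkolnikov (2013). The required kernel comes from a positive variant of the factorization argument of Dixmier & Malliavin (1978).

## 3 Methodology

Section 3.1 shows what is identified, Section 3.2 shows what can be concealed, and Section 3.3 treats finite samples. A tilde marks the quantities of a second model, whose hidden dimension may differ.

### 3.1 Identification from Past and Future Increments

Suppose for the moment that $a_j\equiv1$. Split $[t,t+2h]$ at its midpoint, and call the past and future increments $\Delta_1X$ and $\Delta_2X$. As $h\downarrow0$,

$$
h^{-2}\,\mathbb E[\Delta_1X^i\,\Delta_2X^j\mid Z_t]\longrightarrow(\partial_i\mu^j+\mu^i\mu^j)(Z_t). \tag{3}
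$$

The first term is the direct effect. The second contains the confounding, and it is symmetric in $i$ and $j$. It therefore cancels from

$$
A^{ij}_{t,h}=h^{-2}\big(\Delta_1X^i\,\Delta_2X^j-\Delta_1X^j\,\Delta_2X^i\big), \tag{4}
$$

whose conditional mean tends to $\Omega_{ij}(Z_t)$. The cancellation persists in products over many windows, and a version of it holds for state-dependent noise. This identifies much more than a mean.

**Theorem 3.1 (identification).** *In equivalent models, the process*

$$
\big(X_t,\ (\partial_x^\beta a_j(Z_t))_{j,\beta},\ (\partial_x^\beta\Omega_{ij}(Z_t))_{i,j,\beta}\big)_{t\in[0,T]}
$$

*has the same law. Here $\beta$ ranges over all multi-indices, including zero.*

The proof (Appendix A.3) writes a rescaled curl as a fixed polynomial in the generator and the observed coordinates. The polynomial is the same for every hidden system.

**Recovering adjacencies and effects.** If $j\not\to i$, the second term of the curl vanishes. Nothing is then left to cancel the first, so no faithfulness assumption is needed.

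**Corollary 3.2.** *Consider two equivalent models with full support, and let $i\ne j$.*

1. *The function $a_j$ depends on $x_i$ if and only if $\tilde a_j$ does.*
2. *If $\{i,j\}$ is reciprocal in neither model, then it is adjacent in both or in neither.*
3. *If $j\not\to i$ in both models and $\partial_i a_j\equiv0$, then the observed path and the direct effect process $(\partial_i\mu^j(Z_t))_{t\le T}$ have the same joint law in both models.*

Part 3 covers a treatment and an outcome with arbitrary hidden common causes. It identifies the distribution of the effect across subjects, including its variation with unmeasured characteristics. Longer cycles and feedback through hidden nodes are allowed throughout.

**Orienting edges.** Call a model *additive* if

$$
a_j=a_j(x_j),\qquad \mu^j(x,u)=\sum_{i\ne j}f_{ji}(x_i)+c^j(x_j,u).
$$

Say that it has an *exogenous start* if $X_0$ is independent of $U_0$ and has a positive $C^1$ density.

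**Corollary 3.3.** *Consider two equivalent models with full support.*

1. *If both are additive, there are constants $s_{ij}=s_{ji}$ such that $a_i(\tilde f_{ji}'-f_{ji}')\equiv s_{ij}$. Moreover, $s_{ij}=0$ in each of these cases:*
   - *$\{i,j\}$ is reciprocal in neither model and $a_if_{ji}'$ is not constant;*
   - *$f_{ji}$ and $\tilde f_{ji}$ are linear and $a_i$ is not constant.*
2. *If both have an exogenous start and no reciprocal pair, their directed graphs on $[d]$ coincide.*

Both corollaries are proved in Appendix A.4. Part 1 parallels identification through nonlinearity (Hoyer et al., 2009) and through heteroskedasticity (Rigobon, 2003). In part 2, regression on $X_0$ would already reveal effects averaged over $U_0$. The corollary also recovers edges for which these averages vanish.

### 3.2 What Hidden Processes Can Conceal

Adding a gradient to $\alpha$ preserves its curl. Adding to $\alpha^j$ a function of $x_j$ and hidden coordinates preserves both the curl and the graph on $[d]$. We now show that a change of the first kind can be offset by one of the second kind. Let $C_b^\infty$ denote the bounded smooth functions whose derivatives are all bounded.

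**Theorem 3.4 (concealing a gradient).** *In each case below, there is a model with state $(\tilde X,\tilde U,V)$, $V\in\mathbb R^d$, and the same functions $\sigma_j$, such that $(\tilde X,\tilde U)$ has the law of $(X,U)$ and the normalized drift is as stated.*

1. *If $\mu,\nu$ are bounded and $\varphi\in C_b^\infty(\mathbb R^{d+m})$, then for some $r\in C_b^\infty(\mathbb R)$,*
$$\tilde\alpha^j(x,u,v)=\alpha^j(x,u)+\partial_j\varphi(x,u)+r(x_j-v_j).$$
2. *If the $a_j$ are constant and $S$ is a symmetric $d\times d$ matrix, then for some $\lambda\in\mathbb R$,*
$$\tilde\alpha^j(x,u,v)=\alpha^j(x,u)+(Sx)_j+v_j-\lambda x_j.$$

*The new coordinates have independent unit noises, and full support is preserved.*

The proof (Appendix A.5) represents $e^{-\varphi}$ as a mixture of products over the observed coordinates. It then constructs a diffusion for the mixing variable that leaves the path law exactly unchanged.

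Together, the two theorems give exact criteria. Call a model *linear* if its drift is linear, its noise coefficients are constant and $Z_0$ is Gaussian. In that case write $\Theta_{ji}=\partial_i\mu^j$.

**Corollary 3.5 (exact characterization).**

1. *Take a model with bounded drift and full support, and a smooth, compactly supported $w:\mathbb R^{d+m}\to\mathbb R^d$. The following are equivalent:*
   - *$\partial_iw^j=\partial_jw^i$ for all $i,j$;*
   - *some model with additional hidden coordinates $v$ and the same $\sigma_j$ preserves the law of $(X,U)$ and has normalized drift of the form $\alpha^j+w^j+r^j(x_j,u,v)$.*
2. *Given a linear model, numbers $(\tilde\Theta_{ji})_{i\ne j}$ are the direct effects of an equivalent linear model if and only if*
$$
\frac{\tilde\Theta_{ji}}{a_j}-\frac{\tilde\Theta_{ij}}{a_i}=\frac{\Theta_{ji}}{a_j}-\frac{\Theta_{ij}}{a_i}\qquad\text{for all }i\ne j.
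$$

The proof is in Appendix A.6.

### 3.3 Estimation from Discretely Observed Paths

In this subsection, $\sigma_j\equiv1$ and $\tau=I$. Fix $t<T$ and put $\theta_{ij}=\mathbb E\,\Omega_{ij}(Z_t)^2$. For a pair that is not reciprocal, this is the mean squared direct effect. We estimate it from $n$ independent paths, each observed at $t,t+h,\dots,t+4qh$, where $q\ge1$ is an integer.

**Algorithm 1: Estimating direct interactions.**

1. Set $K=\lceil8\log(d^2/\delta)\rceil$ and $h=(K/n)^{1/(2q+4)}$.
2. For each path and each pair $i<j$, compute
$$Y^{ij}=\sum_{l=1}^q(-1)^{l-1}\binom ql A^{ij}_{t,\,lh}\,A^{ij}_{t+2lh,\,lh}.$$
3. Form $K$ disjoint groups of $\lfloor n/K\rfloor$ paths. Return the median $\hat\theta_{ij}$ of the group means of $Y^{ij}$.

The running time is $O(qnd^2)$. We measure smoothness by

$$
\|f\|_r=\max_{0\le l\le r}\ \sup_z\ \sup_{|e_1|_\infty,\dots,|e_l|_\infty\le1}\big|D^lf(z)[e_1,\dots,e_l]\big|.
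$$

For example, $\|f\|_r\le k^r$ if $f$ depends on $k\ge1$ coordinates and its partial derivatives of orders $0,\dots,r$ are bounded by one.

**Theorem 3.6.** *Suppose that every component of $b=(\mu,\nu)$ satisfies $\|b^k\|_{2q+3}\le\kappa$. Let $\delta\in(0,1)$, and let $n$ be large enough that $4qh\le\min(1,T-t)$. With probability at least $1-\delta$,*

$$
\max_{i<j}|\hat\theta_{ij}-\theta_{ij}|\le C\,(K/n)^{q/(2q+4)},
$$

*where $C$ depends only on $q$ and $\kappa$.*

The proof is in Appendix A.7. Suppose that no pair is reciprocal and that $\theta_{ij}\ge\theta$ on every edge. Subject to the condition on $h$, thresholding at $\theta/2$ then recovers all direct adjacencies from $O(\theta^{-2-4/q}\log(d/\delta))$ paths. Every observed pair may be confounded, and hidden coordinates may outnumber observed ones.

## 4 Examples

The following examples are analytical; we report no numerical experiments.

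**Direct or mediated.** The graph $X^1\to U\to X^2$ has the same maximal ancestral graph with and without an additional edge $X^1\to X^2$. With unit noise, $\Omega_{12}=\partial_1\mu^2$ in both cases, so Theorem 3.1 separates them.

**Effects that average to zero.** Let $X^1$ be a Brownian motion, let $U$ be an independent, time-constant standard normal variable, and let

$$dX^2_t=\tanh(U)\tanh(X^1_t)\,dt+dW^2_t.$$

The direct effect $\tanh(U)/\cosh^2(X^1_t)$ has mean zero, even given the whole path of $X^1$. Nevertheless, every equivalent model without the edge $2\to1$ has this same distribution of effects.

**Reversing a linear edge.** Let $\mu(x)=(0,\gamma x_1)^\top$, with unit noise and no hidden coordinate. Choose $\lambda>|\gamma|$ and put $R=\begin{pmatrix}\lambda&\gamma\\ \gamma&\lambda\end{pmatrix}$. The construction in Appendix A.5 gives the equivalent model

$$
\begin{aligned}
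dX^1_t&=(V^1_t-\lambda X^1_t-\gamma X^2_t)\,dt+dW^1_t,\\
dX^2_t&=(V^2_t-\lambda X^2_t)\,dt+dW^2_t,\\
dV_t&=\big[R\mu(X_t)+\tfrac12(R-R^{-1})(V_t-RX_t)\big]dt+dB_t,
\end{aligned}
$$

with $V_0\mid X_0\sim\mathcal N(RX_0,R)$. Excitation of $X^2$ by $X^1$ is thus indistinguishable from inhibition of $X^1$ by $X^2$. No hidden system can explain the data without a direct edge when $\gamma\neq0$.

## 5 Conclusion and Future Work

Under arbitrary hidden confounding, the paths of a smooth diffusion identify the law of the curl of its normalized drift, while gradient changes can be concealed. In the absence of reciprocal pairs, this suffices to recover direct adjacencies. Nonlinear additive interactions, varying noise levels or an exogenous start can also give their directions.

We do not know whether the rate in Theorem 3.6 is optimal. Measurement noise, jumps and path-dependent coefficients are natural next cases.

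## Reproducibility Statement

The assumptions are stated in Section 1 and alongside each result. All proofs are in Appendix A. Beyond textbook probability, they use only the regularity theorem for stochastic flows stated in Appendix A.2.

## A Proofs and Theoretical Digressions

### A.1 Summary of Notations

| Symbol | Meaning |
|---|---|
| $b=(\mu,\nu)$ | full drift |
| $\Sigma=\operatorname{diag}(a_1,\dots,a_d,\tau\tau^\top)$ | block-diagonal diffusion matrix |
| $L=\frac12\operatorname{tr}(\Sigma D^2)+b\cdot\nabla$ | generator |
| $Z^z_t$ | solution started at $z$ |
| $P_tf(z)=\mathbb Ef(Z^z_t)$ | transition semigroup |
| $\pi f=\mathbb Ef(Z_0)$ | initial expectation |
| $[G,H]=GH-HG$ | commutator |

Within an operator product, a function stands for multiplication by that function.

### A.2 Regularity and Increment Operators

We use the following standard result (Kunita, 1990, Chapter 4). If the coefficients are smooth with bounded derivatives of each positive order, then $Z_t^z$ has a version that is smooth in $z$. For every $p\ge1$ and $|\beta|\ge1$, uniformly in $z$ and in $t$ on bounded intervals,

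$$
\mathbb E|Z_t^z|^p\le C(1+|z|)^p,\qquad \mathbb E|\partial_z^\beta Z_t^z|^p\le C.
$$

Let $\mathcal F$ be the space of smooth functions whose derivatives of every order, including zero, grow at most polynomially. Put

$$|f|_{r,p}=\max_{|\beta|\le r}\sup_z\frac{|\partial^\beta f(z)|}{(1+|z|)^p}.$$

We write $f_n\to f$ in $\mathcal F$ if for each $r$ there is a $p$ with $|f_n-f|_{r,p}\to0$.

The chain rule and Hölder's inequality give $|P_tf|_{r,p}\le C|f|_{r,p}$, locally uniformly in $t$. Thus $P_t$, $L$, multiplication by elements of $\mathcal F$, and $\pi$ all preserve convergence. Two applications of Itô's formula give

$$
P_hf-f-hLf=\int_0^h(h-s)P_sL^2f\,ds.
$$

Hence $(P_hf-f)/h\to Lf$ in $\mathcal F$. It follows that $\frac d{dt}P_tf=P_tLf=LP_tf$. The locally uniform bounds also justify the product rule for compositions of these operators.

Because the noises are independent, $\Sigma$ is block diagonal. This gives the identity on which the paper rests:

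$$
Q_i:=[L,x_i]=a_i\partial_i+\mu^i=a_i(\partial_i+\alpha^i). \tag{5}
$$

Differentiating $s\mapsto P_s(x_iP_{h-s}f)$ shows that $Q_i$ describes an infinitesimal increment:

$$
Q_i^hf(z):=\frac1h\,\mathbb E\big[(X^i_h-x_i)f(Z_h)\mid Z_0=z\big]
=\int_0^1\big(P_{ch}Q_iP_{(1-c)h}f\big)(z)\,dc. \tag{6}
$$

By the Markov property, the left side of (3) is $Q_i^hQ_j^h1(Z_t)$. Its limit is $Q_iQ_j1(Z_t)$, which proves (3).

Finally, let $N$ be the martingale part of $Z$. Gronwall's inequality gives

$$\sup_{t\le T}|Z_t|\le C\Big(1+|Z_0|+\sup_{t\le T}|N_t|\Big).$$

Since $N$ has bounded quadratic variation, its supremum has Gaussian tails. Therefore

$$
\mathbb E\exp\Big(c\sup_{t\le T}|Z_t|\Big)<\infty\quad\text{for some }c>0. \tag{7}
$$

### A.3 Proof of Theorem 3.1

A *word* is a finite product of the symbols $x_1,\dots,x_d$, $L$ and $P_s$ with $s\ge0$. Its *duration* is the sum of its times $s$. Each model interprets a word as an operator on its own space $\mathcal F$.

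**Lemma A.1.** *For a word $G$ of duration less than $T$, the number $\pi G1$ is the same in equivalent models. If further coordinates have the same joint path law with $X$ in both models, they may also be used as symbols.*

*Proof.* We induct on the number of occurrences of $L$. If there are none, the Markov property expresses $\pi G1$ as a mixed moment of the coordinates at times in $[0,T)$.

Otherwise write $G=G_1LG_2$. By Appendix A.2, in each model

$$
\pi G1=\lim_{h\downarrow0}\frac{\pi G_1P_hG_21-\pi G_1G_21}{h}.
$$

Both words on the right have fewer occurrences of $L$, and for small $h$ their durations are less than $T$. ∎

Call a function built from the coefficients *expressible* if multiplication by it equals a noncommutative polynomial in $L,x_1,\dots,x_d$ that does not depend on the model. Sums and products of expressible functions are expressible. By (5),

$$[Q_i,f]=a_i\partial_if,$$

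so expressibility is also preserved by $f\mapsto a_i\partial_if$. In particular, $a_i=[Q_i,x_i]$ is expressible.

Put $D_i=\partial_i+\alpha^i$. Then $[D_i,D_j]=\Omega_{ij}$ and $Q_i=a_iD_i$, so

$$
[Q_i,Q_j]=a_ia_j\Omega_{ij}+a_i(\partial_ia_j)D_j-a_j(\partial_ja_i)D_i.
$$

Multiplying on the left by $a_ia_j$ and rearranging gives

$$
\Phi_{ij}:=a_i^2a_j^2\Omega_{ij}
=a_ia_j[Q_i,Q_j]-a_i[Q_i,a_j]Q_j+a_j[Q_j,a_i]Q_i. \tag{8}
$$

Thus $\Phi_{ij}$ is expressible.

Let $\mathcal A$ consist of the functions $x_i,a_i,\Phi_{ij}$ and everything obtained from them by repeatedly applying operators $a_k\partial_k$. Every member of $\mathcal A$ is expressible. Every member also grows at most linearly, because $a_i,1/a_i\in C_b^\infty$ and the derivatives of $\mu$ are bounded.

Take $0\le t_1<\dots<t_k<T$, and let $f_1,\dots,f_k$ be monomials in members of $\mathcal A$. Then

$$
\mathbb E\prod_{l=1}^kf_l(Z_{t_l})=\pi P_{t_1}f_1P_{t_2-t_1}f_2\cdots P_{t_k-t_{k-1}}f_k1.
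$$

The right side is a fixed linear combination of numbers covered by Lemma A.1. Hence any finite collection of variables $f(Z_t)$, with $f\in\mathcal A$ and $t<T$, has the same mixed moments in both models. By (7) the collection has an exponential moment, so these moments determine its law. Path continuity includes $t=T$.

It remains to remove the factors $a_k$. Consider polynomials in members of $\mathcal A$ divided by monomials in the positive functions $a_k$. This class contains $a_j$ and $\Omega_{ij}$. It is closed under $\partial_i$, since $\partial_if=(a_i\partial_if)/a_i$. Each coordinate in the theorem is therefore a fixed function of finitely many members of $\mathcal A$. ∎

### A.4 Proofs of Corollaries 3.2 and 3.3

Under full support, a continuous function vanishes identically if and only if it vanishes almost surely at $Z_0$. By Theorem 3.1, each of the properties $\partial_ia_j\equiv0$ and $\Omega_{ij}\equiv0$ therefore holds in both models or in neither.

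*Proof of Corollary 3.2.* Part 1 follows at once.

Note that $i\to j$ if and only if $(\partial_ia_j,\partial_i\alpha^j)\not\equiv0$. If $j\not\to i$, then $\partial_ja_i\equiv0$ and $\Omega_{ij}=\partial_i\alpha^j$. By symmetry, a pair that is not reciprocal is adjacent exactly when

$$(\partial_ia_j,\ \partial_ja_i,\ \Omega_{ij})\not\equiv0.$$

This proves part 2. Under the hypotheses of part 3, the identity $\partial_i\mu^j=a_j\Omega_{ij}$ holds in both models, and Theorem 3.1 applies. ∎

*Proof of Corollary 3.3, part 1.* In an additive model, $a_j$ and $\Omega_{ij}$ are functions of $x$ alone. Their joint laws with $X_0$ agree in the two models, so the functions themselves agree. Moreover,

$$
a_ia_j\Omega_{ij}=a_i(x_i)f_{ji}'(x_i)-a_j(x_j)f_{ij}'(x_j).
$$

Subtracting this identity for the two models gives

$$
a_i(x_i)(\tilde f_{ji}'-f_{ji}')(x_i)=a_j(x_j)(\tilde f_{ij}'-f_{ij}')(x_j).
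$$

The two sides depend on different variables, so both equal a constant $s_{ij}$.

If $a_if_{ji}'$ is not constant, neither is $a_i\tilde f_{ji}'$. Then $i\to j$ in both models. If the pair is reciprocal in neither, we get $f_{ij}'=\tilde f_{ij}'=0$, so $s_{ij}=0$. In the linear case, $\tilde f_{ji}'-f_{ji}'$ is constant. Its product with a nonconstant $a_i$ is constant only if it is zero. ∎

*Proof of Corollary 3.3, part 2.* The adjacencies agree by Corollary 3.2. Suppose that $i\to j$ in the first model and $j\to i$ in the second. Put $\Phi=\Phi_{ij}$ and

$$Y=(x,\ a_i,\ \Phi,\ a_i\partial_i\Phi)(Z_0).$$

Since $\mu^j=Q_j1$, Lemma A.1 shows that $\mathbb E[p(Y)\mu^j(Z_0)]$ agrees in the two models for every polynomial $p$. These numbers are the moments of the signed measure $E\mapsto\mathbb E[\mathbf 1_E(Y)\mu^j(Z_0)]$. Its total variation measure has an exponential moment by (7). Hence this signed measure is the same in both models.

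Let $\rho_0$ be the common density of $X_0$. For smooth, compactly supported $\chi\ge0$, put $\chi^*=\partial_i(\chi\rho_0)/\rho_0$. Since $X_0$ and $U_0$ are independent, integration by parts in $x_i$ gives

$$
\mathbb E[(\chi\Phi\,\partial_i\mu^j)(Z_0)]
=-\mathbb E\big[\big((\chi^*\Phi+\chi\,\partial_i\Phi)\,\mu^j\big)(Z_0)\big].
$$

The right side integrates a fixed function of $Y$ against the signed measure. The left side therefore agrees in the two models.

In the second model it is zero, because $i\not\to j$. In the first, $\partial_ia_j\equiv0$ by Corollary 3.2, so $\partial_i\mu^j=a_j\Omega_{ij}\not\equiv0$. The left side is then

$$\mathbb E[(\chi\,a_i^2a_j^3\,\Omega_{ij}^2)(Z_0)],$$

which is positive for a suitable $\chi$. This is a contradiction. ∎

### A.5 Proof of Theorem 3.4

We first give a general way to add hidden coordinates. Throughout, $L$ acts on $z$ with $v$ held fixed.

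**Lemma A.2.** *Let $k(z,v)>0$ be smooth and a probability density in $v\in\mathbb R^d$. Suppose that $k(z,v)\le Ce^{-c|v-Rx|}$ for a matrix $R$ and constants $C,c>0$. Let $F(z,v)$ be a smooth vector field with*

$$\operatorname{div}_vF=Lk.$$

*Assume that $\nabla\log k$, $\Sigma\nabla_z\log k$ and $F/k$ have bounded derivatives of each positive order. Define $(\tilde Z,V)$ as follows:*

- *$\tilde Z$ has the original noise coefficients and drift $b+\Sigma\nabla_z\log k$;*
- *$V$ has independent unit noise and drift $\frac12\nabla_v\log k-F/k$;*
- *the initial law is $\pi(dz)k(z,v)\,dv$.*

*This is a model with $\tilde\alpha=\alpha+\nabla_x\log k$, and $\tilde Z$ has the law of $Z$.*

*Proof.* The hypotheses give the required coefficient bounds and an initial exponential moment. The formula for $\tilde\alpha$ follows from the block structure of $\Sigma$.

Define $\Lambda f(z)=\int k(z,v)f(z,v)\,dv$. Each derivative of $k$ is $k$ times a function of polynomial growth. Hence $\Lambda$ maps the enlarged model's space $\tilde{\mathcal F}$ into $\mathcal F$ and preserves convergence. The same bounds justify the differentiations and integrations by parts below. The product rule gives

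$$
L\Lambda f=\int k\,\big(Lf+\nabla_z\log k\cdot\Sigma\nabla_zf\big)\,dv+\int(Lk)f\,dv.
$$

The last integral equals $-\int F\cdot\nabla_vf\,dv$. Also,

$$
\int k\,(\Delta_vf+\nabla_v\log k\cdot\nabla_vf)\,dv=\int\operatorname{div}_v(k\nabla_vf)\,dv=0.
$$

Together these identities give $L\Lambda=\Lambda\tilde L$. Thus $s\mapsto P_s\Lambda\tilde P_{t-s}f$ has zero derivative, and $P_t\Lambda=\Lambda\tilde P_t$.

We also have $\tilde\pi=\pi\Lambda$, $\Lambda1=1$, and $\Lambda(gf)=g\Lambda f$ whenever $g$ depends only on $z$. Moving $\Lambda$ from left to right gives, for $g_0,\dots,g_l\in C_b^\infty(\mathbb R^{d+m})$,

$$
\tilde\pi g_0\tilde P_{s_1}g_1\cdots\tilde P_{s_l}g_l1=\pi g_0P_{s_1}g_1\cdots P_{s_l}g_l1.
$$

Hence $\tilde Z$ and $Z$ have the same finite-dimensional distributions. ∎

The next lemma supplies the mixture of products.

**Lemma A.3.** *Let $\psi\in C_b^\infty(\mathbb R^{d+m})$ with $\inf\psi>0$. There are $g\in C_b^\infty$ with $\inf g>0$ and a positive, even, log-concave density $\eta$ on $\mathbb R$ with $(\log\eta)'\in C_b^\infty$, such that*

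$$
\psi(x,u)=\int g(v,u)\prod_{j=1}^d\eta(x_j-v_j)\,dv. \tag{9}
$$

*Proof.* The Laplace density $\ell_\varepsilon(y)=e^{-|y|/\varepsilon}/(2\varepsilon)$ satisfies $\ell_\varepsilon*(f-\varepsilon^2f'')=f$ for $f\in C_b^\infty(\mathbb R)$. Set

$$g_0=\psi,\qquad g_l=\prod_{j=1}^d(1-\varepsilon_l^2\partial_j^2)\,g_{l-1}.$$

Choose $0<\varepsilon_l\le2^{-l}$ successively, so small that all derivatives of $g_l-g_{l-1}$ of orders $0,\dots,l$ are bounded by $2^{-l-1}\inf\psi$. Then $g_l$ and each of its derivatives converge uniformly. The limit $g$ lies in $C_b^\infty$ and satisfies $g\ge\frac12\inf\psi$.

Let $\xi_1,\xi_2,\dots$ be independent vectors in $\mathbb R^d$ whose coordinates are independent with density $\ell_1$. By induction,

$$\psi(x,u)=\mathbb E\,g_l\Big(x+\sum_{n\le l}\varepsilon_n\xi_n,\ u\Big).$$

Let $\eta$ be the density of one coordinate of $\sum_n\varepsilon_n\xi_n$. It is positive and even, and bounded convergence gives (9). It is log-concave, because convolution and weak limits preserve log-concavity of measures.

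To differentiate $\eta$ a total of $r$ times, place one derivative on each of its first $r$ convolution factors. Since $|\ell_\varepsilon'|=\ell_\varepsilon/\varepsilon$ almost everywhere, $\eta$ is smooth and

$$|\eta^{(r)}|\le\frac{\eta}{\varepsilon_1\cdots\varepsilon_r}.$$

Every positive-order derivative of $\log\eta$ is a polynomial in the ratios $\eta^{(r)}/\eta$, and is therefore bounded. ∎

*Proof of Theorem 3.4, part 1.* Apply Lemma A.3 to $\psi=e^{-\varphi}$. Put $\rho(y)=\prod_j\eta(y_j)$ and

$$
k(z,v)=\frac{g(v,u)\,\rho(v-x)}{\psi(x,u)}.
$$

By (9), this is a probability density in $v$. Log-concave densities decay exponentially, so the tail bound in Lemma A.2 holds with $R=I$. We have $\nabla\log k\in C_b^\infty$ and

$$\partial_j\log k=\partial_j\varphi+(\log\eta)'(x_j-v_j).$$

This is the required change of $\alpha$, with $r=(\log\eta)'$.

It remains to construct $F$. Define

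$$G(z,y)=\frac{(Lk)(z,x+y)}{\rho(y)}.$$

Since the drift is bounded, $Lk/k\in C_b^\infty$, and hence $G\in C_b^\infty$. Moreover, $\int G\rho\,dy=L1=0$.

Let $\bar G_j$ be the average of $G$ over $y_{j+1},\dots,y_d$, each with density $\eta$. Then $\bar G_0=0$ and $\bar G_d=G$. The differences $G_j=\bar G_j-\bar G_{j-1}$ sum to $G$, and $G_j$ has mean zero in $y_j$. Set

$$
H_j(z,y)=\frac1{\eta(y_j)}\int_{-\infty}^{y_j}G_j(z,y_1,\dots,y_{j-1},s)\,\eta(s)\,ds.
$$

Because the mean is zero, the integral also equals minus the integral over $[y_j,\infty)$.

For scalars $y,s\ge0$, log-concavity gives $\eta(y+s)/\eta(y)\le\eta(s)/\eta(0)$. Therefore

$$\frac1{\eta(y)}\int_y^\infty\eta(s)\,ds\le\frac1{2\eta(0)}.$$

Using the upper tail when $y_j\ge0$ and the lower tail otherwise, we get $|H_j|\le\sup|G_j|/(2\eta(0))$. The same argument bounds every derivative of $H_j$ in variables other than $y_j$, since those derivatives of $G_j$ also have mean zero. The identity

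$$\partial_{y_j}H_j=G_j-(\log\eta)'(y_j)H_j$$

bounds all remaining derivatives by induction. Thus $H\in C_b^\infty$.

Finally, put $F(z,v)=\rho(v-x)H(z,v-x)$. Then $\operatorname{div}_vF=\rho\sum_jG_j=Lk$, and $F/k=H\psi/g\in C_b^\infty$. Lemma A.2 applies. ∎

*Proof of Theorem 3.4, part 2.* Choose $\lambda$ so that $R=\lambda I-S$ is positive definite. Let $k(z,\cdot)$ be the density of $\mathcal N(Rx,R)$. Then

$$\nabla_xk=-R\nabla_vk,\qquad \nabla_x\log k=v-Rx=Sx+v-\lambda x.$$

With $a=\operatorname{diag}(a_1,\dots,a_d)$, the field

$$F=-kR\mu+\tfrac12RaR\,\nabla_vk$$

satisfies $\operatorname{div}_vF=Lk$. The ratio $F/k$ is $-R\mu$ plus a linear function, and $\Sigma\nabla_z\log k$ is linear. Lemma A.2 applies.

In both parts $k>0$, so full support is preserved. ∎

### A.6 Proof of Corollary 3.5

*Part 1.* If $w$ has zero curl, put $\varphi(x,u)=\int_0^1w(sx,u)\cdot x\,ds$, so that $\nabla_x\varphi=w$. The function $\varphi$ and its $u$-derivatives are integrals of compactly supported fields along straight segments, and are therefore bounded. All other derivatives of $\varphi$ are components of $w$ or their derivatives. Hence $\varphi\in C_b^\infty$, and Theorem 3.4 gives the required model.

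Conversely, suppose that such a model exists. The terms $r^j$ contribute no curl, so

$$\tilde\Omega_{ij}=\Omega_{ij}+\partial_iw^j-\partial_jw^i.$$

Repeat the proof of Theorem 3.1 with the coordinates of $u$ as additional symbols, as Lemma A.1 permits. It shows that $(\tilde Z_0,\tilde\Omega_{ij}(\tilde Z_0))$ has the law of $(Z_0,\Omega_{ij}(Z_0))$. Thus $\tilde\Omega_{ij}=\Omega_{ij}$ almost surely at $\tilde Z_0$. Continuity and full support give $\partial_iw^j=\partial_jw^i$ everywhere.

*Part 2.* In a linear model, $a_j$ and $\Omega_{ij}=\Theta_{ji}/a_j-\Theta_{ij}/a_i$ are constants. Necessity therefore follows from Theorem 3.1.

For sufficiency, put $S_{ji}=(\tilde\Theta_{ji}-\Theta_{ji})/a_j$ for $i\ne j$, and $S_{jj}=0$. The stated condition says that $S$ is symmetric. The construction for part 2 of Theorem 3.4 then has the prescribed direct effects. Its drift is linear, its noise is constant and its initial law is Gaussian. ∎

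### A.7 Proof of Theorem 3.6

In this proof, $C$ depends only on $q$ and $\kappa$.

**Operator bounds.** For $r\le2q+3$ and $0\le s\le1$, we claim that

$$
\|Q_if\|_r\le C\|f\|_{r+1},\qquad
\|Lf\|_r\le C\|f\|_{r+2},\qquad
\|P_sf\|_r\le C\|f\|_r. \tag{10}
$$

The hypothesis says that $|D^lb(z)[e_1,\dots,e_l]|_\infty\le\kappa$ for $l\le2q+3$ and directions in the unit cube. Leibniz's rule then bounds $Q_if=\partial_if+\mu^if$ and $b\cdot\nabla f=Df[b]$. For the Laplacian, write $\Delta f=\mathbb E\,D^2f[\epsilon,\epsilon]$, where $\epsilon$ is a vector of independent uniform signs. This gives $\|\Delta f\|_r\le\|f\|_{r+2}$.

Since the noise is additive, $J_s=D_z^lZ_s^z[e_1,\dots,e_l]$ solves an ordinary differential equation

$$\dot J_s=Db(Z_s^z)J_s+E_s.$$

Here $E_s$ is a sum, over partitions of $[l]$ into at least two blocks, of derivatives of $b$ applied to lower derivatives of the flow. Induction on $l$ and Gronwall's inequality give $|J_s|_\infty\le C$. The chain rule now gives the bound for $P_s$.

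**Bias.** Set $Q_i^0=Q_i$ and define

$$g(s)=\pi P_t\,[Q_i^s,Q_j^s]^2\,1.$$

For $s>0$, the Markov property over four consecutive intervals gives

$$g(s)=\mathbb E\big[A^{ij}_{t,s}A^{ij}_{t+2s,s}\big].$$

With unit noise, $[Q_i,Q_j]=\Omega_{ij}$, so $g(0)=\theta_{ij}$.

Insert (6), and use $P_s1=1$ and $Q_k1=\mu^k$. This writes $g(s)$ as a signed sum of four averages of terms

$$
\pi P_t\,P_{c_0s}Q_{k_1}P_{c_1s}Q_{k_2}P_{c_2s}Q_{k_3}P_{c_3s}\,\mu^{k_4},
$$

with $c_l\in[0,2]$ and $k_l\in\{i,j\}$. Each derivative in $s$ inserts one factor $c_lL$. After $q$ derivatives, each resulting term contains three operators $Q$ and $q$ operators $L$, which together use $2q+3$ derivatives. By (10) and $|\pi P_tf|\le\|f\|_0$, we obtain $|g^{(q)}|\le C$ on $[0,1/4]$.

The bias is a finite difference of order $q$, so

$$
|\theta_{ij}-\mathbb EY^{ij}|=\Big|\sum_{l=0}^q(-1)^l\binom ql g(lh)\Big|\le Ch^q.
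$$

**Variance.** Over an interval of length $s\le1$, we have $|\Delta X^i|\le\kappa s+|\Delta W^i|$. Thus $\|\Delta X^i\|_{L^8}\le C\sqrt s$. Hölder's inequality gives $\|A^{ij}_{t',s}\|_{L^4}\le C/s$ for every starting time $t'$, and hence $\|Y^{ij}\|_{L^2}\le Ch^{-2}$.

**Concentration.** Each group contains at least $n/(2K)$ paths. By Chebyshev's inequality, with probability at least $3/4$ its mean lies within

$$Ch^{-2}\sqrt{K/n}=Ch^q$$

of $\mathbb EY^{ij}$. By Hoeffding's inequality, the median fails this bound with probability at most $e^{-K/8}\le\delta/d^2$. Taking a union bound over pairs and adding the bias gives

$$\max_{i<j}|\hat\theta_{ij}-\theta_{ij}|\le Ch^q=C(K/n)^{q/(2q+4)}$$

with probability at least $1-\delta$. ∎
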